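# Multi-Channel Factor Analysis: Exact Conditions for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stanton et al. [1] gave sufficient conditions for generic global identifiability of Multi-Channel Factor Analysis (MFA). This paper gives necessary and sufficient conditions, valid for all channel sizes and factor numbers. A product of Schur $P$-functions determines the largest locally identifiable number of common factors. Below this threshold, MFA is globally identifiable exactly when each channel is identifiable on its own. At the threshold, the answer is determined by ranks of explicit linear systems and one further $P$-function coefficient. The conditions reduce to closed-form inequalities for two channels, for equal channels, and for any number of short channels.

## I. Introduction

Multi-channel factor analysis, introduced by Ramírez et al. [2], splits a covariance matrix into a signal shared by all channels, low-rank interference within each channel, and diagonal noise. These components can be interpreted only if the covariance determines them.

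For one channel, generic identifiability is governed by a parameter count, the Ledermann bound [3], [4]. For several channels, [1, Thm. 1] gives a sufficient condition for isolating the noise variances. Combined with a condition separating signal from interference, it yields global identifiability [1, Prop. 6]. These conditions leave a substantial gap. With three channels of size 15 and five distinct factors per channel, they permit 14 common factors. We show that the exact maximum is 23.

This paper closes the gap for every channel structure. It provides:

1. An exact criterion for identifying the noise variances of any channel with at least four measurements and at least one distinct factor.
2. The exact threshold for generic local identifiability, which also corrects [1, Thm. 2].
3. Necessary and sufficient conditions for generic global identifiability. This is the main result.
4. Closed forms of these conditions for three families of channel structures.

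No separability hypothesis is imposed, and the factors may outnumber the measurements.

### A. Notation

Put $t(a)=a(a+1)/2$. For vectors, $u\cdot v=uv^{\mathsf T}+vu^{\mathsf T}$. For subspaces, $U\cdot V$ is the span of these products. Symmetric matrices are paired by the trace and are also regarded as bilinear forms.

A partition is *strict* if its parts are distinct. Write $\lambda(j,i)=(j,j-1,\dots,j-i+1)$, which is empty if $i=0$. For strict $\nu$, the Schur function $P_\nu$ is the Hall–Littlewood function at parameter $-1$ [5, Ch. III], with $P_\emptyset=1$. Products of these functions expand in the $P_\nu$ with nonnegative integer coefficients, which count shifted tableaux [6].

## II. Model

### A. Description

Channel $c=1,\dots,C$ has $n_c$ measurements and $r_c\le n_c$ distinct factors. There are $n=\sum_c n_c$ measurements and $r_0\le n$ common factors. The observation covariance is

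$$
\pi(\theta)=S+R+\Phi,\qquad \theta=(S,R,\Phi),
$$

where $S=AA^{\mathsf T}$, $R=\operatorname{blkdiag}(R_1,\dots,R_C)$, $R_c=B_cB_c^{\mathsf T}$, and $\Phi$ is diagonal. The loadings $A$ and $B_c$ have sizes $n\times r_0$ and $n_c\times r_c$. We write $\Psi_c=R_c+\Phi_c$.

The parameter $\theta$ is *admissible* if the loadings are real and $\Phi\succeq0$. Allowing complex entries gives an irreducible variety $\Theta$, in which the admissible parameters are Zariski dense.

### B. Parameter Counts

Define

$$
m=n-r_0,\qquad p_c=n_c-r_c,\qquad s_c=t(p_c)-n_c,
$$

$$
d_c=t(n_c)-s_c,\qquad \delta=t(m)-\sum_c d_c .
$$

The pair $(R_c,\Phi_c)$ has $d_c$ degrees of freedom, and $\delta=t(n)-\dim\Theta$. The inequality $s_c\ge0$ is the Ledermann bound for channel $c$.

We split every channel with $r_c=0$ into channels of size one, which does not change the model. A channel is *elementary* if $(n_c,r_c)$ is $(1,0)$ or $(3,1)$. It is *large* if $n_c\ge4$ and $r_c\ge1$. Every other channel has $s_c<0$.

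## III. Identifiability

*1) Definition:* MFA is *generically globally identifiable* if, outside a null set of loadings and noise variances, no other admissible triple has the same covariance. Identifiability of a component such as $\Phi_c$ is defined in the same way. MFA is *generically locally identifiable* if $d\pi$ is generically injective, or equivalently if $\pi$ is generically finite on $\Theta$. If this fails, the constant rank theorem gives positive-dimensional admissible fibers almost everywhere.

*2) Connections to Previous Results in FA:* The closest work is [1], which extends the single-channel theorems of Shapiro [3] and of Bekker and ten Berge [4]. Fang et al. [7] characterize identifiability of bifactor models, where $r_0=r_c=1$. For general sparse loading patterns, dimension bounds appear in [8], and sufficient conditions for identifiability in [9], [10]. The block-structure criterion of Cui and Xu [11] concerns a different problem, in which the factor scores are among the parameters.

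*3) Related Methods:* Stress matrices and their shared kernel come from rigidity theory [12], [13] and matrix completion [14]. Lemma 1 adapts that argument. Our reduction to the shared kernel is in the spirit of contact loci [15], and studying the kernel of a generic stress through its Schubert position follows Belkale [16] and Purbhoo and Sottile [17]. Agreement of real and complex uniqueness has a precedent in rigidity [18]. We also use a class formula of Pragacz and Ratajski [19] and a lemma of Helmke, Rosenthal and Wang [20]. Both are stated in the Appendix.

### A. Isolation of Noise Variances

A *stress* is a symmetric $n\times n$ matrix $Q$ satisfying

$$
QA=0,\qquad Q_{cc}B_c=0\ \ (c=1,\dots,C),\qquad \operatorname{diag}Q=0, \tag{1}
$$

where $Q_{cc}$ is the $c$th diagonal block. The space $\Omega$ of stresses is the annihilator of the image of $d\pi$.

Channel $c$ is *saturated* if, for generic loadings, $Q_{cc}=0$ for every stress. Elementary channels are always saturated. Let $K_c$ be the space of vectors supported on channel $c$ that every stress annihilates.

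**Theorem 1** *(Separation of $\Phi$).* For any channel sizes and factor numbers, the noise variances of a large channel are generically globally identifiable if and only if that channel is not saturated.

*Proof.* Given in the Appendix. ∎

When all channels are large, this replaces the hypothesis of [1, Thm. 1] by an exact one. It applies even if signal and interference cannot be separated.

### B. Local Identifiability

For each channel, define

$$
F_c=\sum_\mu P_{(\lambda(n_c,r_c),\,\mu)},
$$

where $\mu$ ranges over strict partitions of $n_c$ with $\mu_1\le p_c$. Set

$$
r_0^*=n-\min\{\nu_1: P_\nu\text{ occurs in }F_1\cdots F_C\}.
$$

The product vanishes exactly when some $s_c<0$, and then we set $r_0^*=-\infty$. The number $r_0^*$ depends only on the pairs $(n_c,r_c)$.

**Condition 1.** $r_0\le r_0^*$.

**Theorem 2** *(Local Identifiability).* MFA is generically locally identifiable if and only if Condition 1 holds.

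*Proof.* Given in the Appendix. ∎

### C. Global Identifiability

For generic loadings, put

$$
j_c=\dim K_c,\qquad k=\dim\Big(\operatorname{Im}A+\sum_cK_c\Big)-r_0 .
$$

Put $i_c=j_c$ if channel $c$ is saturated, and $i_c=\dim(K_c\cap\operatorname{Im}B_c)$ otherwise. Saturation and these integers depend only on the channel sizes and factor numbers. Solving the linear system (1) at one Gaussian draw of the loadings gives them with probability one. Define

$$
N=\text{the coefficient of }P_{\lambda(k,k)}\text{ in }\prod_cP_{\lambda(j_c,i_c)} .
$$

**Condition 2.** No large channel is saturated.

**Condition 3.** $N=1$.

**Theorem 3** *(Global Identifiability).* MFA is generically globally identifiable if and only if Conditions 1–3 hold. More precisely:

(a) Under Conditions 1 and 2, a generic covariance in the model has exactly $N$ complex decompositions.

(b) If any of the three conditions fails, a nonempty open set of admissible parameters is not identified.

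(c) If $r_0<r_0^*$, generic global identifiability is equivalent to $s_c>0$ for every large channel.

*Proof.* Given in the Appendix. ∎

The system (1) therefore needs to be examined only at the single value $r_0=r_0^*$.

### D. Closed-Form Conditions

**Condition 4.** $\delta>0$, and each channel has $s_c>0$ or $(n_c,r_c)=(3,1)$.

**Theorem 4** *(Explicit Thresholds).* Let $C\ge2$ and $r_0,r_1,\dots,r_C\ge1$. Condition 4 is necessary for generic global identifiability. When it holds, the following are true.

(a) *Short channels.* If $2n_c+2\le m$ for all $c$, MFA is generically globally identifiable.

(b) *Two channels.* If $C=2$, generic global identifiability is equivalent to

$$
r_0\le\min(n_1,n_2),\qquad r_0\le\max(p_1,p_2),\qquad t(r_0)<s_1+s_2. \tag{2}
$$

(c) *Equal channels.* If $C\ge3$ and all $(n_c,r_c)$ are equal, it is equivalent to the two requirements

$$
(C-1)r_1<2(m-n_1)\quad\text{whenever } C=3\text{ or }Cr_1\le m, \tag{3}
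$$

$$
t(r_0-n_1)<s_1\quad\text{whenever } C=3\text{ and }n_1<r_0\le 3n_1/2. \tag{4}
$$

*Proof.* Given in the Appendix. ∎

## IV. Numeric Comparison of Conditions

The table compares the largest values of $r_0$ reported in [1, Sec. V] with Theorem 4(c).

| $C$ | $n_c$ | $r_c$ | Global, [1] | Local, [1] | Global, exact |
|---|---|---|---|---|---|
| 3 | 8 | 2 | 9 | 12 | **12** |
| 3 | 15 | 5 | 14 | 19 | **23** |

In the first setting, [1] observed an estimation error that did not decrease at $r_0=12$. That model is generically globally identifiable, so the behavior must have another cause.

For 20 channels with $(n_c,r_c)=(6,2)$, Theorem 4(a) gives the exact maximum $r_0=94$. This model has 134 factors and 120 measurements, whereas [1, Cond. 2] requires $r_0+\sum_c r_c\le n$.

Next, take two channels of type $(3,1)$ and $r_0=1$. The hypotheses of [1, Thm. 2] hold, but its conclusion fails. Rescaling the two blocks of $A$ by $\tau$ and $1/\tau$ preserves the cross-covariance. For $\tau$ near one, the changes in the diagonal blocks can be absorbed by $\Psi_1$ and $\Psi_2$, each of which ranges over an open set of symmetric $3\times3$ matrices. The model is therefore not locally identifiable.

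Finally, Condition 3 is not redundant. Take three channels of type $(9,1)$ and $r_0=17$. The coefficient of $P_{(10,9,8)}$ in $P_{(9)}^3$ is two. By Lemma 3 below, $S+R$ is a generic matrix of rank 20 with two complex separations. Since $27<t(7)$, the noise is identified [4]. Thus Conditions 1 and 2 hold, but $N=2$.

## V. Discussion

Theorems 2 and 3 decide generic local and global identifiability for every MFA model. They also determine exactly when generic parameters have a unique decomposition and an injective differential, the two identifiability properties used in the asymptotic theory of [1].

The results have three limits. Failure of global identifiability is established on an open set, not necessarily almost everywhere. Theorem 1 does not decide noise identifiability separately for elementary channels, although Theorem 3 covers models containing them. Outside the families of Theorem 4, the criterion is a finite computation, for which we claim neither a closed form nor an efficient algorithm.

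## Appendix: Proofs of Theorems 1–4

Spaces are complex unless stated otherwise. Let $X$ be the Zariski closure of $\pi(\Theta)$.

If channel $c$ is unsaturated, then every column of $Q_{cc}$ is nonzero for generic loadings and a generic stress. Indeed, some column is nonzero, and generic properties are invariant under permuting the measurements in a channel.

**Lemma 1** *(Shared Stresses).* Let $\theta$ be generic and $\pi(\theta')=\pi(\theta)$. Then $\Psi'_c-\Psi_c\in K_c\cdot K_c$ for all $c$, and $\Phi'_c=\Phi_c$ for every unsaturated channel.

*Proof.* By generic smoothness, the image of $d\pi$ at $\theta$ is the tangent space of $X$ at $\pi(\theta)$. This space contains all derivatives with respect to the loadings and variances at $\theta'$. Every stress at $\theta$ therefore satisfies (1) at $\theta'$ as well.

Thus $Q(S-S')=0$. Since $S-S'=\operatorname{blkdiag}(\Psi'_c-\Psi_c)$, the first claim follows. Also $Q_{cc}R_c=Q_{cc}R'_c=0$, so $Q_{cc}(\Phi'_c-\Phi_c)=0$. The second claim follows because $Q_{cc}$ can be chosen with no zero column. ∎

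**Lemma 2.** Let $\ell\ge4$. A real subspace $L\subset\operatorname{Sym}(\ell)$ of codimension $\ell$ that contains $b\cdot\mathbb R^\ell$ for some $b\ne0$ contains an invertible matrix.

*Proof.* Take $b=e_\ell$. Then $L$ consists of all matrices whose leading block lies in a subspace $L'\subset\operatorname{Sym}(\ell-1)$ of codimension $\ell$. An element of $L'$ of corank at most one can be bordered to an invertible matrix.

Suppose instead that an element of maximal rank has rank $h$ and corank $a\ge2$. Write it as $\operatorname{blkdiag}(Z,0)$ with $Z$ invertible. Perturb it by $\tau M$, for $M\in L'$, and expand the vanishing Schur complement in $\tau$. This gives

$$
M_{22}=0,\qquad M_{21}Z^{-1}M_{12}=0 .
$$

Each column of $M_{12}$ thus ranges over an isotropic subspace, of dimension at most $h/2$. Hence

$$
\ell=\operatorname{codim}L'\ge t(a)+ah/2\ge a+1+h=\ell .
$$

Equality forces $a=2$, dimension exactly $h/2$ for those subspaces, and $\operatorname{blkdiag}(I_h,0)\in L'$. Repeating the argument with $Z=I_h$ gives $M_{12}=0$. So $h=0$ and $\ell=3$, a contradiction. ∎

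Embed $\operatorname{Sym}(\ell)$ in the Lagrangian Grassmannian $\mathrm{LG}(\ell)$ by taking graphs. We use two facts from [19, Sec. 2 and Thm. 9.1].

* The Schubert classes $\sigma_\nu$, for strict $\nu$ with $\nu_1\le\ell$, form a basis of cohomology. The Poincaré dual of $\sigma_\nu$ is indexed by the complement of $\nu$ in $\{1,\dots,\ell\}$. The homomorphism sending the one-row Schur $Q$-functions to the Chern classes of the dual tautological bundle sends the Schur $Q$-function $\mathcal Q_\nu$ to $\sigma_\nu$, or to zero if $\nu_1>\ell$.
* The locus $\Gamma_p\subset\mathrm{LG}(\ell)^2$ of pairs meeting in dimension at least $p$ has class $\sum_\mu\sigma_\mu\times\sigma_{\mu'}$. Here $\mu$ is strict, $\mu_1\le p$, and $\mu'$ is its complement in $\{1,\dots,p\}$.

For an irreducible variety $Y\subset\operatorname{Sym}(\ell)$, define

$$
[Y]=\sum_\nu\Big(\int_{\overline Y}\sigma_\nu\Big)P_\nu .
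$$

Its coefficients are nonnegative [21] and not all zero.

**Lemma 3** *(Classes of Sums).*

(a) The variety of block-diagonal matrices with blocks in $Y_1$ and $Y_2$ has class $[Y_1][Y_2]$.

(b) Let $Y^+$ be the closure of $\{y+S:y\in Y,\ \operatorname{rank}S\le\ell-p\}$. Let $D$ be the degree of this addition map, with $D=0$ if it is not generically finite. If $[Y]=\sum a_\mu P_\mu$, then

$$
D\,[Y^+]=\sum_{\mu_1\le p}a_\mu P_{(\lambda(\ell,\ell-p),\,\mu)} .
$$

In particular, the matrices of rank at most $i$ have class $P_{\lambda(\ell,i)}$.

*Proof.* By the Whitney formula, pullback under direct sum corresponds to evaluating $Q$-functions on a union of two alphabets. By [5, Sec. III.5], the coefficient of $\mathcal Q_\lambda(x)\mathcal Q_\mu(y)$ in $\mathcal Q_\nu(x,y)$ is the coefficient of $P_\nu$ in $P_\lambda P_\mu$. This proves (a).

The first projection makes $\Gamma_p$ a homogeneous fiber bundle with irreducible fiber. Its restriction over $\overline Y$ is therefore irreducible, and represents the product of the classes of $\Gamma_p$ and $\overline Y\times\mathrm{LG}(\ell)$. The pairs $(y,y+S)$ form a dense open subset of this restriction. Pushing forward to the second factor shows that $D$ times the cohomology class of $\overline{Y^+}$ is $\sum a_\mu\sigma_{\mu'}$. Poincaré duality gives (b). For the last statement, take $Y=\{0\}$. ∎

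Local identifiability requires $n_c\le m$ for all $c$. Otherwise $\operatorname{Im}A$ contains a nonzero vector $z$ supported on channel $c$. Then $z\cdot b$ is a first-order variation of both $S$ and $\Psi_c$, where $0\ne b\in\operatorname{Im}B_c$, or $b=z$ if $n_c=1$.

When all $n_c\le m$, we work in $E=\mathbb C^n/\operatorname{Im}A\cong\mathbb C^m$. The coordinate vectors map to generic vectors $v_a\in E$. Let $V_c$ be the span of those in channel $c$, and let $\mathcal B_c\subset V_c$ be the image of $\operatorname{Im}B_c$. Put $U_c=V_c$ if $c$ is saturated and $U_c=\mathcal B_c$ otherwise. The flags $U_c\subset V_c$ are generic and independent of one another. Define

$$
W_c=U_c\cdot V_c+\operatorname{span}\{v_a\cdot v_a:a\text{ in channel }c\},\qquad W=\sum_cW_c .
$$

Stresses correspond to the forms on $E$ that annihilate $W$. Replacing $U_c$ by $\mathcal B_c$ does not change $W$, by the definition of saturation. Consequently $\dim W\le\sum d_c$ and $\dim\Omega\ge\delta$, with equality exactly under local identifiability.

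Put $e=\sum\dim W_c-\dim W$. Let $K\subset E$ be the common kernel of the stresses, so that $K_c\cong K\cap V_c$.

**Lemma 4** *(Stress Kernels).* Assume all $n_c\le m$. Let $Z$ be either $K$ or the kernel of a generic nonzero stress. In this lemma, write $k=\dim Z$, $j_c=\dim(V_c\cap Z)$ and $i_c=\dim(U_c\cap Z)$.

(a) We have $Z=\sum_c(V_c\cap Z)$ and

$$
\sum_c i_c(2j_c-i_c+1)=k(k+1)+2e. \tag{5}
$$

For $Z=K$, these integers therefore agree with those of Section III-C.

(b) Let $Z$ be the kernel of a generic nonzero stress. Put $\rho=m-k$ and $x_c=(\dim U_c-i_c)/\rho$. Whenever $i_c>0$,

$$
n_c-j_c=(1-x_c)\rho,\qquad 0\le x_c\le\tfrac12, \tag{6}
$$

and $x_c=\tfrac12$ exactly when $c$ is saturated. Moreover,

$$
\sum_{c:\,i_c>0}\big[i_c+(j_c-2i_c)x_c\big]\le k. \tag{7}
$$

*Proof.* Over generic configurations, the stresses form a vector bundle. Choose a generic point of its total space, with stress $Q$. All dimensions in the statement are constant nearby.

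Given $\xi_c\in\operatorname{End}(E)$ and vectors $y_a\in V_c$, move the subspaces of channel $c$ by $\exp(\tau\xi_c)$, and move $v_a$ to $\exp(\tau\xi_c)(v_a+\tau y_a)$. Extend $Q$ to an analytic family of stresses $Q(\tau)$. Dots denote derivatives at $\tau=0$.

*(a)* Differentiating $Q(\tau)Z(\tau)=0$ shows that $\dot Q$ vanishes on $Z\times Z$. With the configuration fixed, $\dot Q$ can be any stress. Hence $Z\cdot Z\subset W$.

Now let $w_c\in W_c$ satisfy $\sum w_c\in Z\cdot Z$. Write $w_c=M_c+\sum_a\gamma_av_av_a^{\mathsf T}$ with $M_c\in U_c\cdot V_c$, taking $\gamma_a=0$ in saturated channels. Transport $w_c$ along the motion and differentiate $\sum_c\operatorname{tr}(Q(\tau)w_c(\tau))=0$. The term containing $\dot Q$ vanishes, leaving

$$
\sum_c\operatorname{tr}(Q\xi_cw_c)+\sum_a\gamma_aQ(v_a,y_a)=0 .
$$

The velocities are arbitrary. Thus $w_cQ=0$, and all $\gamma_a=0$ because $Q(v_a,V_c)\neq0$ in unsaturated channels. It follows that $\operatorname{Im}w_c\subset Z$; for $Z=K$, let $Q$ range over the generic stresses.

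Since $U_c\cdot V_c$ is the kernel of $\operatorname{Sym}^2V_c\to\operatorname{Sym}^2(V_c/U_c)$, we obtain $w_c\in(U_c\cap Z)\cdot(V_c\cap Z)$. The preimage of $Z\cdot Z$ under $\bigoplus W_c\to W$ is therefore

$$
\bigoplus_c\,(U_c\cap Z)\cdot(V_c\cap Z).
$$

It maps onto $Z\cdot Z$ with kernel of dimension $e$. Both claims follow.

*(b)* Choose $0\ne b\in U_c\cap Z$, a linear form $\alpha$ with $\alpha(b)=1$, and any $z$ with $Q(z,V_c)=0$. Take $\xi_cv=\alpha(v)z$, and set all other velocities to zero. Differentiating the stress equations shows that $\dot Q$ is itself a stress. Subtracting $\tau$ times an extension of it, we may assume $\dot Q=0$.

Extend $b$ to $b(\tau)\in U_c(\tau)\cap\operatorname{Ker}Q(\tau)$. Then $\dot b\in(z+U_c)\cap Z$, so $z\in U_c+Z$. The reverse inclusion is clear, so the $Q$-orthogonal space of $V_c$ equals $U_c+Z$. Comparing dimensions gives the equality in (6).

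Since $\dim U_c-i_c\le n_c-j_c$, we have $x_c\le\frac12$. Equality means $V_c\subset U_c+Z$, that is, $Q(V_c,V_c)=0$. For a generic stress, this is saturation.

Finally, $Z$ lies in a Schubert variety for the flag $U_c\subset V_c$, of codimension $\rho[i_c(1-x_c)+(j_c-i_c)x_c]$. For generic flags, Schubert varieties with a common point have codimensions summing to at most the dimension $k\rho$ of the Grassmannian [21]. This gives (7). ∎

**Lemma 5** *(Real Pairs).* Fix a set $\mathcal L$ of channels. Let $\mathcal Y$ be the algebraic set of loadings $A,A'$ and $(B_c,B_c')_{c\in\mathcal L}$ such that $\Delta=A'A'^{\mathsf T}-AA^{\mathsf T}$ is block diagonal and

$$
\Delta_c=B_cB_c^{\mathsf T}-B_c'B_c'^{\mathsf T}\qquad(c\in\mathcal L).
$$

The real points of $\mathcal Y$ are Zariski dense in $\mathcal Y$.

*Proof.* Give $E_0=\mathbb C^{2r_0}$ and $E_c=\mathbb C^{2r_c}$ the forms $\operatorname{diag}(I,-I)$. The rows of $[A'\ A]$ define maps $G_c:\mathbb C^{n_c}\to E_0$, and those of $[B_c\ B_c']$ define maps $H_c:\mathbb C^{n_c}\to E_c$. The equations say that the $G_c$ have mutually orthogonal images, and that $G_c$ and $H_c$ induce the same form $\Delta_c$. They are invariant under

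$$
\mathcal G=\mathrm O(E_0)\times\prod_{c\in\mathcal L}\mathrm O(E_c)\times\prod_c\mathrm{GL}(n_c).
$$

Every component of this group has a real point, so its real points are Zariski dense.

Given a point of $\mathcal Y$, change bases so that $\Delta_c=\operatorname{blkdiag}(J_c,0)$. Here the $J_c$ are diagonal, and their entries, listed consecutively across channels, alternate between $1$ and $-1$. On these nondegenerate coordinates, $G=(G_c)$ embeds $\bigoplus J_c$ isometrically in $E_0$. This form has dimension at most $2r_0$, and its numbers of positive and negative entries differ by at most one. A real isometric embedding therefore exists. By Witt's theorem, we may move the given embedding to a fixed real one.

The positive and negative indices of its orthogonal complement also differ by at most one. The complement thus has a maximal complex isotropic subspace defined over $\mathbb R$. On the remaining coordinates, $G$ has totally isotropic image in the complement. Witt's theorem moves that image into the fixed subspace. Normalize each $H_c$ in the same way.

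Conversely, arbitrary maps from the remaining coordinates into these isotropic subspaces give points of $\mathcal Y$. Hence $\mathcal Y$ is a finite union of sets $\mathcal G\mathcal A$, with each $\mathcal A$ an affine space defined over $\mathbb R$. Real points are dense in each $\mathcal G\times\mathcal A$, which proves the lemma. ∎

### Proof of Theorem 1

Sufficiency is part of Lemma 1. For necessity, let channel $c$ be large and saturated, and put $\ell=n_c$. We work over $\mathbb R$.

Let $\eta$ collect all parameters except $\Phi_c$. Write the covariance as $(f(\eta),\,y(\eta)+\Phi_c)$, where $y=S_{cc}+R_c$ and $f$ collects the other blocks. The group $\mathrm{GL}(\ell)$ acts on the channel-$c$ rows of the loadings. It changes $y$ by congruence and $f$ by an invertible linear map.

Choose a generic admissible $\eta_0$. By the constant rank theorem, it has a neighborhood $\mathcal N$ that $f$ maps submersively onto a manifold, with connected analytic fiber $\mathcal F$ through $\eta_0$. Put $L=dy(T_{\eta_0}\mathcal F)$. Saturation gives

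$$
L+\operatorname{Diag}(\ell)=\operatorname{Sym}(\ell).
$$

*Case 1: $\operatorname{codim}L<\ell$.* Then $L$ contains a nonzero diagonal matrix. The generic kernel of $d\pi$ thus contains a vector with $d\Phi_c\ne0$. By the constant rank theorem, $\Phi_c$ varies along generic admissible fibers.

*Case 2: $\operatorname{codim}L=\ell$.* Varying $R_c$ alone stays within $\mathcal F$. Hence $L\supset\operatorname{Im}B_c\cdot\mathbb R^\ell$, and Lemma 2 shows that $\det(y-y(\eta_0))$ is not identically zero on $\mathcal F$. The differences between nearby values of $R_c$ span $\operatorname{Sym}(\ell)$, so $y-y(\eta_0)$ does not always lie in $L$. By analyticity, some $\eta_1\in\mathcal F$ makes

$$
\Delta=y(\eta_1)-y(\eta_0)
$$

both invertible and outside $L$.

We claim that some real invertible $g$ makes $g\Delta g^{\mathsf T}$ diagonal and satisfies

$$
gLg^{\mathsf T}+\operatorname{Diag}(\ell)=\operatorname{Sym}(\ell). \tag{8}
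$$

We use [20, Lemma 3.4]: if an $\ell$-dimensional space of complex symmetric $\ell\times\ell$ matrices contains a matrix of nonzero trace, then some complex orthogonal conjugate of it projects bijectively onto the diagonal.

After a real congruence, $\Delta=J$ is diagonal with entries $\pm1$. A complex diagonal congruence then takes $J$ to $I$ and preserves $\operatorname{Diag}(\ell)$. Since $\Delta\notin L$, the quoted lemma applies to the annihilator of the transformed $L$. It gives (8) for some $g\in\mathrm O(J,\mathbb C)$. Condition (8) is Zariski open, and the real points of this group are dense. This proves the claim.

Choose positive diagonal matrices with $\Phi_c'-\Phi_c=g\Delta g^{\mathsf T}$. The parameters $(g\eta_1,\Phi_c)$ and $(g\eta_0,\Phi'_c)$ have the same covariance. Neighborhoods of both map into the manifold $f(g\mathcal N)\times\operatorname{Sym}(\ell)$, and by (8) the map is a submersion at the second point. Every parameter sufficiently near the first thus shares its covariance with one near the second. Since $\Phi_c\ne\Phi_c'$, the noise is not identified on an open set. ∎

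### Proof of Theorem 2

By Lemma 3(a), $[\operatorname{Diag}(n_c)]=P_{(1)}^{n_c}$. By the Pieri rule, this contains every $P_\mu$ with $\mu$ a strict partition of $n_c$.

Apply Lemma 3(b) with $p=p_c$. The map $(R_c,\Phi_c)\mapsto\Psi_c$ is generically finite exactly when $F_c\ne0$. In that case, the closure $X_c$ of its image has a class containing the same $P$-functions as $F_c$.

All coefficients and structure constants are nonnegative, so $\prod[X_c]$ and $\prod F_c$ also contain the same $P$-functions. By Lemma 3(b) with $p=m$, adding $S$ is generically finite exactly when one of them has $\nu_1\le m$. The map $\pi$ is generically finite exactly when both stages are, which is Condition 1. ∎

Taking $C=1$ and $r_0=0$ shows that a channel with $s_c\ge0$, considered alone, has a stress space of dimension $s_c$. By Theorem 1, a large channel alone is identifiable exactly when $s_c>0$.

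An elementary channel alone is also identifiable. For type $(3,1)$, three nonzero off-diagonal entries determine the rank-one matrix. Lemma 1 now gives the following observation.

**Observation.** Suppose that all $n_c\le m$, that $K=0$, and that each channel is elementary or has $s_c>0$. Then MFA is generically globally identifiable.

### Proof of Theorem 3

If Condition 1 or 2 fails, (b) follows from Theorem 2 or 1. For the first two steps, assume both conditions. Every channel is then elementary or large, and exactly the elementary ones are saturated. Thus $\dim W_c\le d_c$ for all $c$, and $e=0$.

For elementary channels, replace $(R_c,\Phi_c)$ by an unrestricted symmetric block $\Psi_c$. This change is birational, and the admissible blocks contain a nonempty open cone. It preserves $X$ and $\deg\pi$, and Lemma 1 holds with the same proof.

*Step 1: Counting decompositions.* Choose a generic admissible $\theta$ and put $H=\bigoplus K_c$. The generalized Schur complement splits $S=S^\flat+S^\sharp$, where

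$$
\operatorname{Im}S^\flat=H\cap\operatorname{Im}S,\qquad H\cap\operatorname{Im}S^\sharp=0 .
$$

Then $\operatorname{rank}S^\flat=\dim H-k$, and

$$
\operatorname{rank}(S^\sharp+M)=\operatorname{rank}S^\sharp+\operatorname{rank}M\qquad(M\in H\cdot H).
$$

For large channels, split $R_c=R_c^\flat+R_c^\sharp$ in the same way relative to $K_c$, so that $\operatorname{rank}R_c^\flat=i_c$. For elementary channels, put $R_c^\flat=0$ and $R_c^\sharp=\Psi_c$.

Consider the noise-free model $\pi^\flat$ on $H$ with channel sizes $j_c$, distinct factor numbers $i_c$, and $\dim H-k$ common factors. Adding the fixed remainders and the fixed noise of the large channels embeds its irreducible parameter variety in ours. This embedding carries fibers into fibers. By Lemma 1 and rank additivity, the whole fiber through $\theta$ comes from the fiber through $\theta^\flat=(S^\flat,R^\flat)$.

By (5), the interference blocks of the reduced model have total dimension $t(k)$. Its parameter variety therefore has dimension $t(\dim H)$. Since it has a finite nonempty fiber, $\pi^\flat$ is dominant onto $H\cdot H$ and generically finite. Lemma 3 gives $\deg\pi^\flat=N$.

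A finite fiber of such a map to affine space has at most $\deg\pi^\flat$ points, because the map is open at isolated points of a fiber. Hence $\deg\pi\le N$.

Conversely, the embedded variety contains $\theta$. Its generic point therefore lies in the open set where fibers of $\pi$ have exactly $\deg\pi$ points. Hence $N\le\deg\pi$. This proves (a), and with it the sufficiency of Conditions 1–3.

*Step 2: Admissible decompositions.* Suppose $N\ge2$, and let $\mathcal L$ be the set of large channels. Consider pairs $(\theta,\theta')$ with equal covariances and equal noise on $\mathcal L$. They are parameterized by the product of $\mathcal Y$ from Lemma 5 and an affine space. The coordinates of that space are $\Phi_c$ for large channels and $\Psi_c$ for elementary ones, with $\Psi_c'=\Psi_c-\Delta_c$.

Over each real point of $\mathcal Y$, a nonempty real open set of these coordinates makes both parameters admissible. It suffices to take $\Phi_c\succ0$ and $\Psi_c$ far inside its cone. By Lemma 5, such pairs are Zariski dense.

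Now require that $\theta\neq\theta'$, that all loadings have full column rank, that their common covariance is a smooth point of $X$, and that $d\pi$ is injective at both. These conditions are Zariski open. They can be met, by Lemma 1 and $N\ge2$, because a generic fiber of a generically finite map avoids any given proper closed subset. Hence an admissible pair meets them.

At both parameters, $\pi$ is then a local diffeomorphism onto the real locus of $X$. Every parameter near $\theta$ has a second admissible decomposition near $\theta'$. This proves (b). In particular, generic global identifiability is equivalent to $\deg\pi=1$.

*Step 3: Below the threshold.* Suppose $r_0<r_0^*$. Adding one common factor replaces $E$ by $E/\langle z\rangle$ for a generic $z$. The enlarged model is locally identifiable, so $W\cap(z\cdot E)=0$. Since $K\cdot E\subset W$, this forces $K=0$.

The Observation gives sufficiency in (c). Necessity holds because any ambiguity within one channel is an ambiguity of the whole model. ∎

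### Proof of Theorem 4

We first record three facts.

*Parity.* If $\nu_1<(C+1)\lambda_1/2$, the coefficient of $P_\nu$ in $P_\lambda^C$ is even. To see this, note that Hall–Littlewood functions at $-1$ and $1$ agree modulo two. Thus $P_\lambda$ is congruent to the monomial symmetric function $m_\lambda$. Choose a power of two $q$ with $(C+1)/2\le q\le C$. Then $P_\lambda^C\equiv m_{q\lambda}m_\lambda^{C-q}$, and every monomial on the right has an exponent at least $q\lambda_1>\nu_1$.

*Pair obstruction.* If $r_c+n_d>m$ and $r_d+n_c>m$ for some $c\ne d$, local identifiability fails. We may assume $n_c,n_d\le m$. There are then nonzero $b\in\mathcal B_c\cap V_d$ and $b'\in\mathcal B_d\cap V_c$, and $b\cdot b'$ lies in both $\mathcal B_c\cdot V_c$ and $\mathcal B_d\cdot V_d$.

*Span obstruction.* If $\dim\sum_cV_c\cdot V_c\le\sum_c d_c$ and some channel is large, global identifiability fails. Local identifiability would force $W=\sum_cV_c\cdot V_c$, which saturates every channel.

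We also use the inequality, valid for all integers $a,b$,

$$
a(2b-a+1)\le b(b+1). \tag{9}
$$

The difference of the two sides is $(b-a)(b-a+1)$.

*Necessity of Condition 4.* Each channel must be identifiable alone, and local identifiability requires $\delta\ge0$. Suppose the model is globally identifiable and $\delta=0$. Then $\Omega=0$, so all channels are saturated and must have type $(3,1)$. Hence $k=m$, $i_c=j_c=3$ and $t(m)=6C$. For $C\ge2$, this implies $m<3(C+1)/2$. Parity makes $N$ even, a contradiction.

For the rest of the proof, assume Condition 4. In particular $\Omega\ne0$. The integers $k,i_c,j_c$ now refer to the kernel of a generic stress. If $k=0$, then $K=0$ and the Observation applies.

*Part (a).* Suppose $k>0$. By (5), some $i_c$ is positive. For each such channel, (6) gives $2j_c\le2n_c-\rho\le k-2$. Together with (9), this yields

$$
i_c(2j_c-i_c+1)<(k+1)\min(i_c,j_c/2).
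$$

The corresponding term of (7) is at least $\min(i_c,j_c/2)$. Summing contradicts (5), so $k=0$.

*Part (b).* The first inequality in (2) says $n_1,n_2\le m$. Given this, $\dim(V_1\cap V_2)=r_0$. The second inequality is necessary by the pair obstruction. The third is necessary by the span obstruction, since

$$
\dim(V_1\cdot V_1+V_2\cdot V_2)=t(n_1)+t(n_2)-t(r_0).
$$

If both channels have type $(3,1)$, this dimension is less than $d_1+d_2$, so even local identifiability fails.

Conversely, assume (2). We may number the channels so that channel 1 is large and $r_0\le p_1$. Indeed, if one channel is elementary, the other has $s_c>t(r_0)$ and hence $p_c>r_0$.

Let $L_c$ be the $s_c$-dimensional stress space of channel $c$ alone, viewed as a space of forms on $V_c$. A pair in $L_1\times L_2$ extends to a stress whenever the two forms agree on $V_1\cap V_2$.

Restriction of $L_2$ to $V_1\cap V_2$ is injective or surjective. If $r_0\ge p_2$, it is injective because $V_2=\mathcal B_2+(V_1\cap V_2)$. Otherwise, the forms on $V_2/\mathcal B_2$ that vanish on the image of $V_1\cap V_2$ make up a space of dimension $t(p_2)-t(r_0)$. Vanishing at the $n_2$ generic vectors $v_a$ reduces this dimension to $\max(0,s_2-t(r_0))$, which proves the claim.

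If restriction is surjective, every nonzero element of $L_1$ extends to a stress. If it is injective, $s_1+s_2>t(r_0)$ gives a nonzero agreeing pair, whose first member must be nonzero. In either case channel 1 is unsaturated, and $\Phi_1$ is identified.

The cross-covariance $S_{12}$ has rank $r_0$, so it determines $\operatorname{Im}S_{11}$. Any other decomposition therefore has $\operatorname{Im}(R_1'-R_1)\subset\operatorname{Im}S_{11}$. This space meets $\operatorname{Im}R_1$ trivially, because $r_0\le p_1$. Rank additivity forces $R_1'=R_1$. Thus $S_{11}$ is determined, and so is $S_{22}=S_{21}S_{11}^{+}S_{12}$, where $^+$ denotes the pseudoinverse. Finally, $\Psi_2$ determines $(R_2,\Phi_2)$.

*Part (c), necessity.* Let $C=3$ and $\kappa=r_0-n_1$, with $0<2\kappa\le n_1$. The spaces $V_c$ meet pairwise in dimension $\kappa$, and their triple intersection is zero. Therefore

$$
\dim\sum_cV_c\cdot V_c\le3t(n_1)-3t(\kappa).
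$$

If $t(\kappa)>s_1$, local identifiability fails. If $t(\kappa)=s_1$, the channels are large and the span obstruction applies. This proves (4).

Next, suppose $Cr_1\le m$. The sums $S+R$ lie in the variety of matrices of rank at most $r_0+Cr_1$. The number of parameters in $(S,R)$ minus the dimension of that variety is

$$
\tfrac12Cr_1\big[(C-1)r_1-2(m-n_1)\big].
$$

If this is positive, local identifiability fails. Suppose it is zero and the model is locally identifiable. Then $(S,R)\mapsto S+R$ is dominant onto that variety. By Lemma 3, its degree is the coefficient of $P_{\lambda(m,Cr_1)}$ in $P_{\lambda(n_1,r_1)}^C$. This coefficient is even, since

$$
m=n_1+(C-1)r_1/2<(C+1)n_1/2 .
$$

Hence $\deg\pi\ge2$, and global identifiability fails by Theorem 3.

It remains to consider $C=3$, $3r_1>m$ and $r_1\ge m-n_1$. If the last inequality is strict, the pair obstruction applies. If it is an equality, then $r_0-n_1=p_1$ with $0<p_1<n_1/2$. This violates (4), because $t(p_1)>s_1$. Thus (3) is necessary.

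*Part (c), sufficiency.* If $C=3$ and $r_0\le n_1$, then $S_{11}=S_{12}S_{32}^{+}S_{31}$, and similarly for the other blocks. So $S$ is identified, and Condition 4 identifies the rest. We exclude this case from now on.

If $Cr_1>m$, then $\delta>0$ gives $m(m+1)>Cr_1(2n_1-r_1+1)$, and hence

$$
m>2n_1-r_1. \tag{10}
$$

By (3) or (10), we have $n_1<m$, so Lemma 4 applies. Suppose $k>0$. By symmetry, all channels have the same values $i,j,x$, and either all or none are saturated. Equations (5) and (7) give $i\ge1$ and

$$
Ci(2j-i+1)\ge k(k+1),\qquad k\ge C\,[i+(j-2i)x]. \tag{11}
$$

*Case 1: Unsaturated channels.* Here $x<\frac12$, $r_1=i+x\rho$ and $m-n_1=k-j+x\rho$. Applying (9) with $(a,b)=(Ci,k)$ to (11) gives

$$
2j-i\ge2k-Ci. \tag{12}
$$

Thus $2(m-n_1)\le(C-1)i+2x\rho\le(C-1)r_1$. By (3), we must have $C\ge4$ and $Cr_1>m$, so (10) holds.

If $j<2i$, then (11) gives $k>Cj/2\ge2j$. Hence $k(k+1)>Cj(j+1)$, which contradicts (9) and (11).

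If $j\ge2i$, then $k\ge Ci$, and (12) gives $2j-i\ge k$. By (10),

$$
k+\rho>2j-i+(2-3x)\rho,
$$

so $x>\frac13$. It follows that $k\ge C(i+j)/3>i+j$. However, (9) with $(a,b)=(3i,i+j)$ gives

$$
k(k+1)\le\tfrac C3(i+j)(i+j+1)\le k(i+j+1),
$$

a contradiction.

*Case 2: Saturated channels.* Here $i=j$, $n_1-j=\rho/2$ and $e=Ct(j)-t(k)$. From (11), $Cj\le2k$ and $k\le2j+1$. Moreover, $k=2j+1$ forces $Cj=2k$, and so $C\ge5$. We have

$$
\dim\Omega=t(m)-Ct(n_1)+e=\frac\rho2\Big[2k+\rho+1-\frac C2\Big(2j+\frac\rho2+1\Big)\Big].
$$

The bracket is negative if $C\ge4$ and $k\le2j$. It is also negative if $C\ge5$ and $k=2j+1$. Therefore $C=3$.

Put $\kappa=r_0-n_1=2j-k>0$ and $u=2k-3j\ge0$. Then $j=2\kappa+u$ and $k=3\kappa+2u$. Hence $2\kappa\le n_1$ and

$$
e=3t(\kappa)-u(u-1)/2 .
$$

Finally, $\dim\Omega\ge\delta$ gives $3s_1\le e\le3t(\kappa)$, which contradicts (4).

Both cases are impossible. Thus $k=0$, and the Observation completes the proof. ∎
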